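\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\mI}{\mathbf{I}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\mathrm{Tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Iteration Bound for Global Transmit Beamforming Design in ISAC Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the branch and bound (B\&B) algorithm of Wu, Wang, Liu, and Liu, which optimizes a weighted combination of the sum rate and the Cram\'er-Rao bound in an integrated sensing and communication system. Their main theorem states that, when its convex subproblems are solved exactly, the algorithm finds an $\epsilon$-optimal solution within an explicit number of iterations. We prove this theorem with the same constants and no further assumption, replacing the original volume-packing argument by a bound on the depth of the search tree. The proof also covers users with very weak channels, for whom the packing argument needs a repair. Two supplementary results follow the same elementary approach. For a fixed tolerance and number of users, we show that the iteration count is at most polylogarithmic in the maximum signal-to-noise ratio. For a single user with a nonzero channel and at least two transmit antennas, we rederive the closed-form solution without Lagrange multipliers.
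\end{abstract}

\section{Introduction}

In integrated sensing and communication (ISAC), one transmitted signal both carries data and probes a target, so the two tasks compete for the same power. The sum rate is a natural measure for the first task, and the Cram\'er-Rao bound (CRB) for the second \cite{liu2022crb}. Optimizing them jointly is a nonconvex problem, because each signal-to-interference-plus-noise ratio (SINR) depends on all of the beamformers.

Wu, Wang, Liu, and Liu \cite{wu2024} solved this problem by a branch and bound (B\&B) algorithm that bisects boxes of SINR values. Their main theorem \cite[Theorem 2]{wu2024}, announced in \cite{wang2023}, guarantees an $\epsilon$-optimal solution for $K$ users within
\begin{equation}\label{eq:T}
T_\epsilon=\left\lceil\left(\frac{\Gamma_{\max}}{\delta_\epsilon}\right)^{K}\right\rceil+1
\quad\text{iterations, where}\quad
\delta_\epsilon=\frac{e^{\epsilon/K}-1}{2}
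\end{equation}
and $\Gamma_{\max}$ is the largest full-power signal-to-noise ratio (SNR) of a user.

This paper gives a simpler proof of that theorem. The algorithm never bisects an interval shorter than $2\delta_\epsilon$. Hence, if a path in the search tree halves the interval of one user $j\ge1$ times, then $2^j\le\Gamma_{\max}/\delta_\epsilon$. A binary tree of depth $d$ has at most $2^d$ leaves, and multiplying over the users gives \eqref{eq:T}.

\subsection{Related Works}

\textbf{Iteration bounds by volume.} The closest work is the proof in \cite{wu2024}, and we know of no other proof of the theorem. It first shows that the algorithm stops when the selected interval is short \cite[Lemma 3]{wu2024}. It then bounds every side of every box from below, sums the volumes of the boxes, and reaches a contradiction. Volume arguments are classical in B\&B analysis \cite{boyd2003}, and the recent work \cite[Theorem 3]{to2026} uses the same packing scheme for secure ISAC. The algorithm itself combines McCormick's inequalities \cite{mccormick1976} with largest-gap branching, which was used for multicast beamforming in \cite{lu2017}.

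\textbf{Iteration bounds by depth.} Bounding the size of a search tree by its depth is also a standard idea, and we claim no credit for it. See \cite{meng2026} for binary variables and \cite[Section 3]{zhao2026} for uniform subdivision of a cube. Similar counts appear in the literature on outer-space B\&B methods for fractional and multiplicative programs, such as the work of H.~Jiao and coauthors. Our observation is that this count applies to the adaptive branching rule of \cite{wu2024} with no loss in the constant. The gap estimate that we use is the one behind \cite[Lemma 3]{wu2024}, and we prove it again in a single chain of inequalities.

\textbf{Closed-form solutions.} The single-user solution in \cite[Theorem 1]{wu2024} was derived from the Karush-Kuhn-Tucker conditions, building on the fixed-SINR result in \cite{liu2022crb}. Our derivation uses the known lower bound on the trace of an inverse in terms of diagonal entries, which was applied to the CRB-rate trade-off in \cite[Proposition 1]{hua2022}.

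\subsection{Our Contributions}

The problem, the algorithm, and the bound \eqref{eq:T} are those of \cite{wu2024}. As in that work, all convex subproblems are assumed to be solved exactly.
\begin{itemize}
\item Our main contribution is a self-contained proof of \cite[Theorem 2]{wu2024}, given in full in Appendices \ref{app:valid} and \ref{app:main}. It needs no volumes, no disjointness of boxes, and no lower bound on the sides that are not being cut. It also gives a slightly sharper bound, with a separate factor for each user.
\item From the same gap estimate, we show that the iteration count is $O((\log\Gamma_{\max})^K)$ as $\Gamma_{\max}\to\infty$ with $K$ and $\epsilon$ fixed.
\item We give a direct proof of the single-user formula of \cite{wu2024} whenever it is defined, that is, for a nonzero channel and at least two transmit antennas.
\end{itemize}

\subsection{Organization and Notations}

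Section \ref{sec:model} states the problem, and Section \ref{sec:single} treats one user. Section \ref{sec:bb}, which does not depend on Section \ref{sec:single}, presents the algorithm and the main theorem. Section \ref{sec:con} concludes, and the appendices contain the proofs.

\emph{Notations:} We write $[K]=\{1,\ldots,K\}$. The symbols $\tr(\cdot)$, $(\cdot)^H$, $\|\cdot\|$, and $\mI$ stand for the trace, the conjugate transpose, the Euclidean norm, and the identity matrix. The relation $\succeq$ is the semidefinite order on Hermitian matrices, and $\log$ is the natural logarithm.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{System Model}

A base station with $N_t$ transmit antennas and power budget $P_T>0$ serves $K$ single-antenna users while sensing an extended target. User $k$ has channel $\vh_k\in\mathbb{C}^{N_t}$, beamformer $\vw_k$, and noise variance $\sigma_C^2>0$. Put $\mW_k=\vw_k\vw_k^H$. The transmit covariance $\mR$ is the sum of the $\mW_k$ and the covariance of a dedicated sensing signal. The signal and interference powers at user $k$ are
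\begin{equation*}
S_k=\vh_k^H\mW_k\vh_k,\qquad I_k=\vh_k^H(\mR-\mW_k)\vh_k,
\end{equation*}
so its SINR is $S_k/(\sigma_C^2+I_k)$. The CRB for the target response matrix is proportional to $\tr(\mR^{-1})$ \cite{liu2022crb}, which we take to be $+\infty$ for singular $\mR$.

\subsection{Problem Formulation}

Fix a weight $\rho>0$. Introducing SINR variables $\Gamma=(\Gamma_1,\ldots,\Gamma_K)$ and dropping the rank constraints on the $\mW_k$ gives problem (13) of \cite{wu2024}, which is the subject of both theorems of that paper:
\begin{subequations}\label{eq:P}
\begin{align}
\min_{\mR,\{\mW_k\},\Gamma}\quad&\Phi(\mR,\Gamma):=-\sum_{k\in[K]}\log(1+\Gamma_k)+\rho\,\tr(\mR^{-1})\\
\text{s.t.}\quad&\tr(\mR)\le P_T,\quad \mR\succeq\sum_{i\in[K]}\mW_i,\quad \mW_k\succeq0,\quad k\in[K],\label{eq:cov}\\
&S_k\ge\Gamma_k(\sigma_C^2+I_k),\quad \Gamma_k\ge0,\quad k\in[K].\label{eq:sinr}
\end{align}
\end{subequations}
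The condition $\Gamma_k\ge0$ is implicit in \cite{wu2024}. It does not affect the optimum, since raising a negative $\Gamma_k$ to zero preserves the other constraints and lowers $\Phi$. Constraint \eqref{eq:cov} implies
\begin{equation}\label{eq:range}
0\le S_k\le b_k,\qquad 0\le I_k\le b_k,\qquad\text{where } b_k:=P_T\|\vh_k\|^2 .
\end{equation}
We put $G_k=b_k/\sigma_C^2$ and $\Gamma_{\max}=\max_{k}G_k$. The optimal value $U^*$ is finite, because $\Gamma_k\le G_k$ at every feasible point and the point $\mR=(P_T/N_t)\mI$, $\mW_k=0$, $\Gamma=0$ is feasible.

\section{Closed-Form Solution in the Single-User Case}\label{sec:single}

With one user, problem \eqref{eq:P} reduces to choosing the power $\lambda$ sent along the channel.

\begin{theorem}\label{thm:single}
Let $K=1$, $\vh_1\ne0$, and $N_t\ge2$. Put $\vv=\vh_1/\|\vh_1\|$ and $g=\|\vh_1\|^2/\sigma_C^2$. The equation
\begin{equation}\label{eq:root}
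\frac{g}{1+g\lambda}=\rho\left(\frac{(N_t-1)^2}{(P_T-\lambda)^2}-\frac1{\lambda^2}\right)
\end{equation}
has exactly one root $\lambda\in(0,P_T)$. Every optimal solution of \eqref{eq:P} has
\begin{equation}\label{eq:closed}
\Gamma_1=g\lambda,\qquad \mR=\lambda\vv\vv^H+\frac{P_T-\lambda}{N_t-1}\left(\mI-\vv\vv^H\right),
\end{equation}
and $\mW_1=\lambda\vv\vv^H$ completes this pair to an optimal solution.
\end{theorem}
\begin{proof}
See Appendix \ref{app:single}.
\end{proof}

Substituting $\lambda=\Gamma_1/g$ gives the formulas of \cite[Theorem 1]{wu2024}.

\section{The Branch-and-Bound Algorithm and Its Analysis}\label{sec:bb}

This section treats arbitrary $K$ and arbitrary channels. We recall the relaxation and the algorithm of \cite{wu2024}, and then state the main theorem.

\subsection{The McCormick Envelope based Relaxation}

Let $\cQ=\prod_{k}[\ell_k,u_k]$ be a box inside $\cQ^0:=\prod_k[0,G_k]$. The convex relaxation MER$(\cQ)$ replaces each product $\Gamma_kI_k$ by a new variable $a_k$. It minimizes $\Phi$ subject to \eqref{eq:cov}, $\Gamma\in\cQ$, and, for all $k\in[K]$,
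\begin{subequations}\label{eq:mer}
\begin{gather}
S_k\ge\Gamma_k\sigma_C^2+a_k,\label{eq:m0}\\
a_k\ge\ell_kI_k,\qquad a_k\ge u_kI_k+(\Gamma_k-u_k)b_k,\label{eq:m1}\\
a_k\le u_kI_k,\qquad a_k\le\ell_kI_k+(\Gamma_k-\ell_k)b_k.\label{eq:m2}
\end{gather}
\end{subequations}
The further constraint $0\le I_k\le b_k$ listed in \cite{wu2024} is implied by \eqref{eq:range}. Let $L(\cQ)$ be the optimal value, with $L(\cQ)=+\infty$ if no feasible point has a finite objective value. A finite $L(\cQ)$ is attained, since the feasible set is compact and $\Phi$ is lower semicontinuous.

\subsection{The B\&B Algorithm}

\emph{Upper Bound:} Given the computed optimal solution of MER$(\cQ)$, keep its matrices and replace each $\Gamma_k$ by
\begin{equation}\label{eq:repair}
\hat\Gamma_k=\frac{\Gamma_k\sigma_C^2+\ell_kI_k}{\sigma_C^2+I_k}.
\end{equation}
We call the result the \emph{repaired point} of $\cQ$. To \emph{evaluate} $\cQ$ means to solve MER$(\cQ)$ exactly and, if $L(\cQ)<\infty$, to record the repaired point.

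\emph{Branch:} The box is cut at the midpoint of the interval of a user
\begin{equation}\label{eq:rule}
k^*\in\mathop{\arg\max}_{k\in[K]}\frac{\Gamma_k-\hat\Gamma_k}{1+\hat\Gamma_k}
=\mathop{\arg\max}_{k\in[K]}\frac{1+\Gamma_k}{1+\hat\Gamma_k}.
\end{equation}
The two halves are the children of $\cQ$ in the \emph{search tree}, whose root is $\cQ^0$.

Algorithm \ref{alg:bb} combines these steps, with ties broken arbitrarily. The stopping test is strict in the pseudocode of \cite{wu2024} and non-strict in its text. Our proofs cover both versions.

\begin{algorithm}[t]
\caption{The B\&B Algorithm of \cite{wu2024} for Problem \eqref{eq:P}}
\label{alg:bb}
\begin{algorithmic}[1]
\STATE Given $\epsilon>0$, evaluate $\cQ^0$ and set $\cP=\{\cQ^0\}$.
\FOR{$t=0,1,\ldots$}
\STATE Select $\cQ^t\in\cP$ with the least value of $L(\cdot)$, and put $L^t=L(\cQ^t)$.
\STATE Let $U^t$ be the least value of $\Phi$ among the recorded points.
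\STATE If $U^t-L^t<\epsilon$, stop and return a recorded point of value $U^t$.
\STATE Bisect $\cQ^t$ in the coordinate $k^*$ given by \eqref{eq:rule}.
\STATE Replace $\cQ^t$ in $\cP$ by its two halves, and evaluate both.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Global Optimality and Iteration Complexity}

\begin{definition}
A point is an $\epsilon$-optimal solution of \eqref{eq:P} if it is feasible and its objective value is at most $U^*+\epsilon$.
\end{definition}

We first record that the upper and lower bounds are valid. These facts are also used in \cite{wu2024}, and we verify them to keep the proof self-contained.

\begin{lemma}\label{lem:valid}
Every repaired point is feasible for \eqref{eq:P} and has $\hat\Gamma_k\ge\ell_k$ for all $k\in[K]$. Moreover, $L^t\le U^*$ at every iteration.
\end{lemma}
\begin{proof}
See Appendix \ref{app:valid}.
\end{proof}

In particular, $L^t$ is finite, so the selected box always has a repaired point. In the main theorem below, the count includes the final iteration, in which no box is cut.

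\begin{theorem}\label{thm:main}
For every $\epsilon>0$ and every instance of \eqref{eq:P}, Algorithm \ref{alg:bb}, with its relaxations solved exactly, returns an $\epsilon$-optimal solution in at most
\begin{equation}\label{eq:M}
M_\epsilon:=\prod_{k\in[K]}\max\left\{1,\frac{G_k}{\delta_\epsilon}\right\}\le T_\epsilon
\end{equation}
iterations, where $\delta_\epsilon$ and $T_\epsilon$ are given in \eqref{eq:T}.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Theorem \ref{thm:main} contains \cite[Theorem 2]{wu2024}. After the gap estimate, the original proof relies on three geometric steps: all sides of all boxes have length at least $\delta_\epsilon$, the boxes in $\cP$ have disjoint interiors, and their volumes therefore sum to at most that of $\cQ^0$. Our proof uses none of them. The first step also needs a qualification, since a user with $G_k<\delta_\epsilon$ has a shorter side from the start, and all volumes vanish if some $\vh_k=0$. The packing argument can be repaired by showing that such users are never branched on and deleting their coordinates. The depth count requires no separate treatment of these users.

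The gap estimate further shows that an interval far from the origin is cut only if it is long. This improves the dependence on the SNR.

\begin{proposition}\label{prop:log}
In the setting of Theorem \ref{thm:main}, let $n=\lceil1/(2\delta_\epsilon)\rceil$ and $m_k=\lfloor\log_2\max\{1,G_k/\delta_\epsilon\}\rfloor$. Then the number of iterations is also at most $\prod_{k\in[K]}(1+2nm_k)$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:log}.
\end{proof}

For fixed $K$ and $\epsilon$, this bound is $O((\log\Gamma_{\max})^K)$ as $\Gamma_{\max}\to\infty$, whereas $T_\epsilon$ grows like $\Gamma_{\max}^K$. Both bounds remain exponential in $K$.

\section{Conclusion}\label{sec:con}

We have shown that the iteration bound of \cite{wu2024} follows from one estimate on the interval being cut and the bound $2^d$ on the number of leaves of a binary tree of depth $d$. The same estimate makes the iteration count polylogarithmic in the SNR for a fixed tolerance and number of users. These guarantees assume exactly solved relaxations, and they do not concern the variant in \cite{wu2024} that prunes nodes by a learned policy.

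\appendices

\section{Proof of Theorem \ref{thm:single}}\label{app:single}

Take a feasible point with $\mR$ nonsingular, and set $\lambda=\vv^H\mR\vv\in(0,P_T)$. Since $\Gamma_1\sigma_C^2\le S_1\le\vh_1^H\mR\vh_1$, we have $\Gamma_1\le g\lambda$.

Extend $\vv_1=\vv$ to an orthonormal basis $\vv_1,\ldots,\vv_{N_t}$, and put $r_i=\vv_i^H\mR\vv_i$. The Cauchy-Schwarz inequality for $\mR^{1/2}\vv_i$ and $\mR^{-1/2}\vv_i$ gives $\vv_i^H\mR^{-1}\vv_i\ge1/r_i$, with equality exactly when $\mR\vv_i=r_i\vv_i$. Since $\sum_{i\ge2}r_i\le P_T-\lambda$, the arithmetic-harmonic mean inequality gives $\sum_{i\ge2}1/r_i\ge(N_t-1)^2/(P_T-\lambda)$, with equality exactly when all these $r_i$ equal $(P_T-\lambda)/(N_t-1)$. Hence
\begin{equation*}
\Phi\ge f(\lambda):=-\log(1+g\lambda)+\rho\left(\frac1\lambda+\frac{(N_t-1)^2}{P_T-\lambda}\right),
\end{equation*}
with equality exactly when \eqref{eq:closed} holds.

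Conversely, for each $\lambda\in(0,P_T)$, the pair \eqref{eq:closed} with $\mW_1=\lambda\vv\vv^H$ satisfies \eqref{eq:cov} and has $I_1=0$ and $S_1=\Gamma_1\sigma_C^2$, so it is feasible. It remains to minimize $f$. This function is strictly convex and tends to $+\infty$ at both ends of $(0,P_T)$. Its unique minimizer is therefore the unique root of $f'(\lambda)=0$, which is \eqref{eq:root}. \qed

\section{Proof of Lemma \ref{lem:valid}}\label{app:valid}

By \eqref{eq:repair}, $\hat\Gamma_k$ is a weighted average of $\Gamma_k$ and $\ell_k$, so $\hat\Gamma_k\ge\ell_k\ge0$. The repaired point is feasible because \eqref{eq:m1} and \eqref{eq:m0} give
\begin{equation*}
\hat\Gamma_k(\sigma_C^2+I_k)=\Gamma_k\sigma_C^2+\ell_kI_k\le\Gamma_k\sigma_C^2+a_k\le S_k .
\end{equation*}

Now take any feasible point of \eqref{eq:P}. Its vector $\Gamma$ lies in $\cQ^0$, and hence in some $\cQ\in\cP$, since a box is the union of its halves. Set $a_k=\Gamma_kI_k$. Then \eqref{eq:m0} follows from \eqref{eq:sinr}, and the slacks in \eqref{eq:m1}--\eqref{eq:m2} are
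\begin{equation*}
(\Gamma_k-\ell_k)I_k,\quad (u_k-\Gamma_k)(b_k-I_k),\quad (u_k-\Gamma_k)I_k,\quad(\Gamma_k-\ell_k)(b_k-I_k),
\end{equation*}
which are nonnegative by \eqref{eq:range}. Thus $L^t\le L(\cQ)\le\Phi(\mR,\Gamma)$, and so $L^t\le U^*$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Suppose that iteration $t$ cuts the interval $[\ell_k,u_k]$ of user $k$. The relaxed solution and the repaired point of $\cQ^t$ share the same $\mR$, so
\begin{equation*}
\epsilon\le U^t-L^t\le\sum_{i\in[K]}\log\frac{1+\Gamma_i}{1+\hat\Gamma_i}
\le K\log\frac{1+\Gamma_k}{1+\hat\Gamma_k}\le K\log\frac{1+u_k}{1+\ell_k}.
\end{equation*}
The four steps use, in order, the failure of the stopping test, the bound $U^t\le\Phi(\mR,\hat\Gamma)$, the rule \eqref{eq:rule}, and the bounds $\Gamma_k\le u_k$ and $\hat\Gamma_k\ge\ell_k$. Since $e^{\epsilon/K}=1+2\delta_\epsilon$, we obtain
\begin{equation}\label{eq:width}
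u_k-\ell_k\ge2\delta_\epsilon(1+\ell_k)\ge2\delta_\epsilon .
\end{equation}

Along a path from the root, the $j$-th cut for user $k$ is applied to an interval of length $2^{1-j}G_k$, so \eqref{eq:width} gives $2^j\le G_k/\delta_\epsilon$. A path with $d_k\ge0$ cuts for each user $k$ therefore has length $d=\sum_kd_k$ satisfying $2^d=\prod_k2^{d_k}\le M_\epsilon$. At the start of iteration $t$ the search tree has $t+1$ leaves, and a binary tree of depth $d$ has at most $2^d$ leaves. Hence
\begin{equation*}
t+1\le M_\epsilon\le\max\left\{1,(\Gamma_{\max}/\delta_\epsilon)^K\right\}\le T_\epsilon ,
\end{equation*}
and the algorithm stops within $M_\epsilon$ iterations. By Lemma \ref{lem:valid}, the returned point is feasible and has value $U^t\le L^t+\epsilon\le U^*+\epsilon$. \qed

\section{Proof of Proposition \ref{prop:log}}\label{app:log}

By Appendix \ref{app:main}, every interval cut for user $k$ has the form $[iw,(i+1)w]$, where $w=2^{1-j}G_k>0$ and $i,j$ are integers with $i\ge0$ and $1\le j\le m_k$. By \eqref{eq:width}, $w\ge2\delta_\epsilon(1+iw)$, so $i<1/(2\delta_\epsilon)$. Thus at most $nm_k$ different intervals are ever cut for user $k$.

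The $k$-th side of any box in the tree is $[0,G_k]$ or a half of one of these intervals, which leaves at most $1+2nm_k$ possibilities. Two different leaves are different boxes: in the coordinate cut at their last common ancestor, their sides have positive length and lie in opposite halves. The number $t+1$ of leaves is therefore at most $\prod_k(1+2nm_k)$. \qed

\end{document}
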